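# Selecting Causal Inference Models via Matched Clusters: A Staircase of Minimax Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

In supervised learning, $n$ held-out samples suffice to pick one of $M$ models whose error is at most $C$ times the best, plus $O(\log M/n)$, for any fixed $C>1$. Models of causal effects have no labels to be tested against. *What is the best guarantee that any validation procedure can give for them?*

We determine it, up to constants, when the baseline outcome and the propensity score have Hölder exponents $\alpha,\beta\le 1$ in $d$ dimensions and the feature density is known only to lie between two positive constants. With $\sigma=(\alpha+\beta)/d$, the smallest possible remainder is
$$\frac{\log M}{n}+\Big(\frac{\log M}{n^{m+1}}\Big)^{\frac{2\sigma}{2\sigma+m}},$$
where the integer $m$ depends on the factor $C$. It jumps at infinitely many thresholds, which we compute exactly from Chebyshev polynomials, both for selecting one model and for ensembling. The optimal procedure compares models on matched clusters of at most $m+1$ subjects. For all $\alpha,\beta>0$, we also show that the supervised rate is attainable if and only if $\log M\gtrsim n^{1-2\sigma}$.

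## 1. Introduction

An analyst who wants individualized treatment effects can fit forests, Gaussian processes and neural networks to the same observational study, and must then decide which fit to use. In supervised learning, a hold-out sample settles such questions. A causal effect, however, is a difference between two outcomes of which only one is ever recorded.

Alaa & van der Schaar (2019) proposed to estimate each model's error by correcting a plug-in estimate with influence functions, and to select the model with the smallest estimate. Their first-order correction needs no model of the feature distribution, and they left the value of higher-order corrections open. Their work raises a basic question: *how well can causal models be selected by any procedure, and what do higher-order terms buy?*

The natural guarantee for the chosen model $\widehat T$ is an oracle inequality for its mean squared error $\ell$:
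$$\mathbb E\,\ell(\widehat T)\;\le\;\underbrace{C}_{\textbf{Approximation factor}}\cdot\min_{j\le M}\ell(T_j)\;+\;\underbrace{\mathcal R}_{\textbf{Regret}}.$$
With labels, the best regret has order $\log M/n$ for every fixed $C>1$ (Tsybakov, 2003; Mitchell & van de Geer, 2008).

In this paper, we show that without labels **the factor $C$ determines the polynomial rate of the regret**. The exponent is a staircase with infinitely many steps, which accumulate at $C=1$. The heights of the steps depend on the smoothness of the confounding. Their locations depend only on how uneven the feature density may be. On the $m$-th step, a correction built from clusters of $m+1$ subjects is minimax optimal. Each additional order thus buys an exactly quantified improvement in the factor, at an unavoidable cost in the rate.

The candidate models and the true effect are arbitrary bounded functions throughout, and no candidate needs to be correct.

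### Related Work

Existing validation criteria use matched pairs (Rolling & Yang, 2014), influence functions (Alaa & van der Schaar, 2019) or residualized losses (Nie & Wager, 2021). Curth & van der Schaar (2023) compare such criteria empirically. The closest guarantee to ours is that of Lan & Syrgkanis (2024). Their doubly robust ensemble has $C=1$ and regret $\log M/n$ plus a squared product of nuisance errors. With rate-optimal nuisance estimates, this extra term is $n^{-2\alpha/(2\alpha+d)-2\beta/(2\beta+d)}$. For every $C>1$ and all $\alpha,\beta$, our regret is at most of order $\log M/n+n^{-2(\alpha+\beta)/d}$, so the extra term is polynomially smaller. We know of no earlier matching bounds for the part of the selection regret that is due to confounding.

Minimax rates are known for *estimating* a smooth effect function (Kennedy et al., 2024; Liu & Neykov, 2026), including under rough feature densities (Hou & Li, 2026). These problems are well specified, so no approximation factor appears in them. They correspond to our first step, $m=1$. Optimal approximation factors have been studied in density estimation (Bousquet et al., 2019), where a single threshold separates the possible from the impossible.

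We build on several known ideas:

- Close-pair differences go back to Robins et al. (2008). Combining them with interpolation at a coarser scale is due to Dobriban et al. (2026) and, for treatment effects, Hou & Li (2026). Fitting the two nuisances on separate folds follows Newey & Robins (2018).
- Hiding an effect behind correlated nuisance bumps is due to Robins et al. (2009). Aronow & Lopatto (2026) also randomize the design density.
- Chebyshev approximation and its dual, moment matching, are standard for sparse counts (Wu & Yang, 2019). Zeng et al. (2024) use moment matching for average effects.
- Our final step combines the penalty of Q-aggregation (Lecué & Rigollet, 2014) with lotteries from social choice (Fishburn, 1984; Cheng et al., 2019).

## 2. Problem Setup

### 2.1. Causal Effects in Observational Data

A subject has features $X\in[0,1]^d$, a treatment $W\in\{0,1\}$ and an outcome $Y=Y^{(W)}\in[-1,1]$. Treatment is unconfounded given $X$.

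■ **Validation data.** We observe $n$ independent subjects from $\mathbb P_\theta$, where $\theta=\{\mu_0,\mu_1,\pi,\eta\}$. Here $\mu_w(x)=\mathbb E[Y\mid X=x,W=w]$, $\pi(x)=\mathbb P(W=1\mid X=x)$, and $\eta$ is the density of $X$. The class $\Theta$ consists of all distributions such that:

- $\mu_0$ and $\pi$ have Hölder norms at most $B\ge1$, with exponents $\alpha>0$ and $\beta>0$;
- $\pi_0\le\pi\le1-\pi_0$, where $0<\pi_0<1/2$;
- $a\le\eta\le b$, where $0<a<1<b$.

No smoothness is required of $\mu_1$ or $\eta$.

■ **Accuracy of a model.** The conditional average treatment effect is $T=\mu_1-\mu_0$. The error of a function $f$, known as its PEHE, is
$$\ell(f)=\|f-T\|^2,\qquad \|f\|^2=\mathbb E_\theta[f(X)^2].$$

### 2.2. Model Selection & Ensembling

A library consists of measurable functions $T_1,\dots,T_M:[0,1]^d\to[-2,2]$, trained on separate data. A *selection rule* returns one of them, possibly at random. An *ensembling rule* may return any function. For either kind of rule, the minimax regret at factor $C\ge1$ is
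$$\mathcal R(C)=\sup_{T_1,\dots,T_M}\ \inf_{\widehat T}\ \sup_{\theta\in\Theta}\Big\{\mathbb E\,\ell(\widehat T)-C\min_{j}\ell(T_j)\Big\}.$$
We assume $2\le M\le e^n$ and write
$$L=\log M,\qquad \sigma=\frac{\alpha+\beta}{d},\qquad \sigma_1=\frac{(\alpha\wedge1)+(\beta\wedge1)}{d}.$$

■ **The thresholds.** Let $\mathrm{Ch}_m$ be the Chebyshev polynomial of the first kind of degree $m$. Define
$$e_m=\frac1{\mathrm{Ch}_m\big(\frac{b+a}{b-a}\big)},\qquad C_m=\begin{cases}1/(1-e_m)&\text{for selection},\\[2pt] 1/(1-e_m^2)&\text{for ensembling.}\end{cases}\tag{1}$$
Then $\infty=C_0>C_1>C_2>\cdots$ and $C_m\to1$. We will use the polynomial
$$Q_m(p)=1-e_m\,\mathrm{Ch}_m\Big(\frac{a+b-2p}{b-a}\Big)=\sum_{l=1}^m q_l\,p^l .$$
It has no constant term, and $|Q_m-1|\le e_m$ on $[a,b]$.

## 3. Model Selection via Matched Clusters

The procedure scores models in small *committees*. It matches subjects who are close in feature space and on whom the committee disagrees in the same way.

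> **Input:** Validation data, a library, an order $m\ge1$.
>
> 1. **Step 1: Scoring a committee.** For every $K$-tuple of models, form matched clusters and score the members against each other.
> 2. **Step 2: Drawing a committee.** Draw $K-1$ models from a lottery against which no challenger has a positive expected score.
>
> **Output:** A random member (selection) or the members' average (ensembling).

The committee size $K\ge2$, a penalty $\lambda\in(0,1-e_m]$ and a tolerance $\delta\in(0,1/2)$ are constants. The matching resolution $t\in(0,\delta]$ varies with $n$ and $M$.

### 3.1. Step 1: Scoring a Committee

Split the data into four folds of size $\lfloor n/4\rfloor$ and put $n'=n/10$. From each of folds 1–3, keep an independent $\mathrm{Poisson}(n')$ number of subjects. If a fold is too small for this, output $T_1$.

■ **Crude plug-in models.** Divide $[0,1]^d$ into cubes $G$ of side $H$, with $t_0\le n'H^d\le2^dt_0$ for a constant $t_0\ge1$. Fix a degree $r\ge\lceil\alpha\vee\beta\rceil-1$.

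In the unit cube, place small disjoint boxes around a unisolvent set of points for polynomials of degree $r$. By continuity, the boxes can be chosen so that any selection of one point per box has uniformly bounded Lagrange polynomials. Copy these boxes into each $G$, and define two polynomials on $G$:

- $\tilde\pi$ interpolates the treatments of one random fold-2 subject from each box;
- $\tilde\mu$ interpolates the outcomes of one random untreated fold-3 subject from each box.

When $\alpha,\beta\le1$, we can take $r=0$, and each plug-in model is a single neighbor's observation.

Call $G$ *usable* if all these subjects exist and $G$ contains at most $N_0$ fold-1 subjects. Choose $t_0$ so that the subjects exist with probability at least $1-\delta$. Then choose $N_0$ so that $G$ contains at most $N_0-m-1$ fold-1 subjects with probability at least $1-\delta$.

Finally, fit a histogram estimate $\hat\pi$ of $\pi$ on fold 4, with $\lfloor n^{1/(2d)}\rfloor^d$ cubic bins, and clip it to $[\pi_0,1-\pi_0]$. Let $\nu_G$ be the value of $\hat\pi(1-\hat\pi)$ at the center of $G$.

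■ **Matching on disagreement.** A committee is a tuple $(f_1,\dots,f_K)$ of library members, with repetitions allowed. Let $\bar f$ be their average, and put
$$g_k=f_k-\bar f,\qquad g=\max_k|g_k|.$$
For each $\gamma\in\{4,2,1,\frac12,\dots\}$ with $\gamma\ge n^{-1/2}$, let $S_\gamma=\{\gamma/2<g\le\gamma\}$. On $S_\gamma$, round each $g_k$ toward zero to a multiple of $\delta\gamma$, and call the result $\tilde g_k$. Elsewhere set $\tilde g_k=0$.

A *stratum* is a level set of $(\tilde g_1,\dots,\tilde g_K)$ within some $G\cap S_\gamma$. Order the points of $G$ by the time at which the Hilbert curve first visits them. In this order, cut each stratum into consecutive *full pieces* of Lebesgue volume $t/n'$, followed by at most one *short piece* of smaller volume. The pieces do not depend on the data. The fold-1 subjects in a piece $A$ form a *cluster*, of size $N_A$.

■ **The scores.** For fold-1 subjects in usable cubes, define
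$$W_i^\circ=W_i-\tilde\pi(X_i),\qquad Y_i^\circ=Y_i-W_i\bar f(X_i)-\tilde\mu(X_i).$$
For a full piece, let $U_A$ be the average of $\frac12(W_i^\circ-W_{i'}^\circ)(Y_i^\circ-Y_{i'}^\circ)$ over pairs in the cluster, and set
$$Z_A=\sum_{l=1}^m q_l\,\frac{(l+1)!}{t^{\,l}}\;\mathbf 1\{N_A=l+1\}\;U_A .\tag{2}$$
For a short piece, set $Z_A=W_i^\circ Y_i^\circ$ if the cluster is a single subject $i$, and $Z_A=0$ otherwise. Let
$$\widehat I_k=\frac1{n'}\sum_{G\text{ usable}}\frac1{\nu_G}\sum_{A\subset G}\tilde g_k(A)\,Z_A,$$
and let $\widehat V_k$ be the average of $g_k(X)^2$ over fold 4. The score $\hat s_k$ of the $k$-th member is $2\widehat I_k-\lambda\widehat V_k$, centered so that $\sum_k\hat s_k=0$. Higher scores are better.

### 3.2. Step 2: Drawing a Committee

Different committees use different clusters, so their verdicts may form cycles. We therefore look for a distribution $\rho$ on $(K-1)$-tuples $I$ of models such that
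$$\sum_I\rho(I)\,\hat s_K(I,T_j)\le0\qquad\text{for every challenger }T_j.\tag{3}$$
This linear program is always feasible. Suppose the challenger is drawn from any distribution, and draw the entries of $I$ independently from the same distribution. Permuting a committee permutes its scores, so all $K$ scores have the same mean. Their sum is at most zero, so that mean is at most zero. The minimax theorem now gives (3).

Draw $I\sim\rho$. To select, return a uniformly random entry of $I$. To ensemble, return the average of its entries.

### 3.3. Relation to Influence Functions

The product $W^\circ Y^\circ$ is a first-order, doubly robust score. Its bias is the product of two interpolation errors, of order $n^{-\sigma}$. Differencing within a close pair reduces this bias.

■ **Pairs measure the wrong loss.** Pairs occur with frequency proportional to $\eta^2$, while the PEHE weights subjects by $\eta$. Pairs therefore validate a PEHE reweighted by $\eta$. We cannot divide by an estimate of $\eta$, because most pieces are empty.

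■ **Larger clusters repair the weights.** Clusters of $l+1$ subjects occur with frequency proportional to $\eta^{l+1}$. The combination (2) therefore replaces the weight $\eta$ by $Q_m(\eta)$, which is within $e_m$ of one. These terms correct for the unknown density, as the higher-order influence terms of Robins et al. (2008) do. But large clusters are rare, and the variance grows by a factor $t^{-m}$. The next theorem shows that no procedure has a better trade-off.

### 3.4. Minimax Optimality

The following statements hold for selection and for ensembling, each with its own thresholds (1). They hold for all sufficiently large $n$, with constants that depend only on $\Theta$, $m$ and $C$. Proofs are in the Appendix.

**Theorem 1.** *Let $\alpha,\beta\le1$ and $m\ge1$. If $C_m<C<C_{m-1}$, then*
$$\mathcal R(C)\;\asymp\;\frac Ln+\Big(\frac{L}{n^{m+1}}\Big)^{\frac{2\sigma}{2\sigma+m}}.$$
*The procedure of order $m$ attains this rate.* □

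Theorem 1 is the case $\sigma_1=\sigma$ of a result for all smoothness levels. Put $\bar L=L/n^{1-2\sigma}$, so that $L/n=n^{-2\sigma}\bar L$.

**Theorem 2.** *Let $\alpha,\beta>0$ and $m\ge1$.*

**(Achievability)** *If $C>C_m$, then for suitable $K,\lambda,\delta$ and $t=\delta\min\{1,\bar L^{1/(2\sigma_1+m)}\}$, the procedure of order $m$ gives*
$$\mathcal R(C)\;\lesssim\;\frac Ln+n^{-2\sigma}\,\bar L^{\frac{2\sigma_1}{2\sigma_1+m}}.$$

**(Impossibility)** *If $1\le C<C_{m-1}$, then*
$$\mathcal R(C)\;\gtrsim\;\frac Ln+n^{-2\sigma}\,\bar L^{\frac{2\sigma}{2\sigma+m}}.\qquad\square$$

**Corollary 1.** *Let $\alpha,\beta>0$ and $C>1$.*

1. *Along any sequence $M=M_n$, the supervised rate $\mathcal R(C)\asymp L/n$ holds if and only if $L\gtrsim n^{1-2\sigma}$.*
2. *If $\sigma<1/2$ and $M$ is fixed, there is $C'\in(1,C)$ such that $\mathcal R(C')/\mathcal R(C)$ grows at least as fast as a positive power of $n$.*

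*Proof.* For the first claim, use achievability with any $m$ such that $C_m<C$, and impossibility with $m=1$. For the second, $\bar L$ decays polynomially. Its exponent in the upper bound at $C$ is positive, while its exponent in the lower bound at $C'$ tends to zero as $C'\downarrow1$. □

## 4. Choosing the Matching Resolution

The resolution in Theorem 2 depends on $\alpha$ and $\beta$, which an analyst does not know. We remove this dependence with a version of the method of Lepskii (1991) that keeps (3) feasible.

Compute the scores $\hat s_k(t)$ on the grid $t\in\{\delta2^{-i}:0\le i\le\lceil\log_2n\rceil\}$. Let
$$\omega_t=\frac{c^*_\delta\,(K+2)\log(Mn)}{n\,t^m},$$
where $c_\delta^*$ is the constant of Lemma 2 below, which does not depend on $\alpha$, $\beta$ or $B$. In Step 2, use the scores
$$\tilde s_k=\max_t\Big\{\min_{t'\le t}\big(\hat s_k(t')+\omega_{t'}\big)-K\omega_t\Big\}.\tag{4}$$

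**Theorem 3.** *Let $C>C_m$. With the scores (4), the program (3) is feasible. The resulting rule satisfies the achievability bound of Theorem 2, with $L$ replaced by $\log(Mn)$, for all $\alpha,\beta\in(0,r+1]$ without knowing them.* □

Adaptation is therefore free once the library size grows polynomially in $n$.

## 5. The Staircase: A Case Study

Consider Lipschitz nuisances in $d=10$ dimensions, a density ratio $b/a=9$, and a library of fixed size. Theorem 1 gives the following rates.

| Largest cluster | Factor $C$, selection | Factor $C$, ensembling | Minimax regret |
|---|---|---|---|
| 2 subjects | above 5 | above 2.778 | $n^{-4/7}$ |
| 3 subjects | 1.889 to 5 | 1.284 to 2.778 | $n^{-1/2}$ |
| 4 subjects | 1.327 to 1.889 | 1.064 to 1.284 | $n^{-8/17}$ |
| 5 subjects | 1.142 to 1.327 | 1.016 to 1.064 | $n^{-5/11}$ |

*Table 1.* **The first four steps.** Thresholds are rounded. The exponent tends to $2/5$ as $C\downarrow1$.

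With labels, every row would read $n^{-1}$. The doubly robust bound of Lan & Syrgkanis (2024), which holds at $C=1$, is $n^{-1/3}$ here when $\mu_1$ is also Lipschitz.

The table shows that ensembling can be polynomially better than selection at the same fixed factor $C>1$, which never happens with labels. It also shows that the feature distribution matters, even though it is absent from the first-order influence function. As $b/a\to1$, all the finite thresholds tend to one, and pairs suffice.

■ **Limitations.** When $\alpha\vee\beta>1$ and $\bar L\to0$, the two bounds of Theorem 2 do not match. We do not determine the rate exactly at a threshold $C=C_m$, or at $C=1$. The procedure uses the bounds $a,b,\pi_0$ and the volumes of level sets of the candidates. Its constants are large, and (3) has $M^{K-1}$ variables. It establishes what is statistically possible and has not been tested empirically.

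## Appendix A. Proof of Achievability

Write $e=e_m$, and let $|A|$ denote Lebesgue volume. Constants $c$ may depend on $\Theta,m,r,K$. Constants $c_\delta$ may also depend on $\delta$. Neither depends on $n,t,M$ or the library.

A Poisson count exceeds its fold with exponentially small probability, and all losses are at most 16. We may therefore treat folds 1–3 as independent Poisson processes, at a cost of $O(1/n)$ in the regret.

For a committee, put
$$\Lambda=\frac1K\sum_k\ell(f_k),\qquad \Delta=T-\bar f,\qquad \phi(\lambda)=1-\lambda-\frac{e^2}{1-\lambda}.$$
We have $K^{-1}\sum_k\|g_k\|^2=\Lambda-\|\Delta\|^2$. Hence
$$\|\Delta\|^2\le\Lambda,\qquad\|g\|^2\le K\Lambda.\tag{5}$$

### A.1. Reweighted scores

**Lemma 1.** *Let $w$ be any function with values in $[1-e,1+e]$, and define*
$$s_k=2\,\mathbb E_\theta[w\,g_k\Delta]-\lambda\Big(\|g_k\|^2-\frac1K\sum_l\|g_l\|^2\Big).$$
*Then $s_k\ge\phi(\lambda)\,\ell(\bar f)+\lambda\Lambda-\ell(f_k)$.*

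*Proof.* Let $u=\bar f-T$ and $v=f_k-T$, so that $g_k=v-u$ and $\Delta=-u$. Since $(u-v)^2+u^2=2u(u-v)+v^2$,
$$s_k=2\,\mathbb E_\theta[(w-\lambda)\,u(u-v)]+\lambda(\Lambda-\|v\|^2).$$
Put $y=w-\lambda$ and $\bar y=1-\lambda>0$, so that $|y-\bar y|\le e$. Pointwise,
$$2y\,u(u-v)-\phi(\lambda)u^2+\bar yv^2=\bar y\Big(v-\frac{yu}{\bar y}\Big)^2+\frac{e^2-(y-\bar y)^2}{\bar y}\,u^2\ \ge0 .$$
Taking expectations proves the claim. □

### A.2. Accuracy of the empirical scores

Let $\mathcal E$ be the event that $|\pi(x)(1-\pi(x))/\nu_G-1|\le\delta$ for all cubes $G$ and all $x\in G$. Each histogram bin has expected count of order $\sqrt n$ and diameter tending to zero. Chernoff bounds and the Hölder continuity of $\pi$ give $\mathbb P(\mathcal E)\ge1-1/n$ for large $n$. Set
$$\varepsilon_t=n^{-\sigma}t^{\sigma_1}+n^{-1/2}.$$

**Lemma 2.** *Fix a committee, $t\in(0,\delta]$ and $x\ge1$. The probability that $\mathcal E$ holds and*
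$$\hat s_k\ \ge\ \phi(\lambda)\ell(\bar f)+(\lambda-c\delta)\Lambda-\ell(f_k)-c_\delta\varepsilon_t^2-\frac{c_\delta^*\,x}{n\,t^m}\tag{6}$$
*fails for some $k$ is at most $4K\exp(-x)$. The constants $c$ and $c_\delta^*$ in (6) do not depend on $\alpha,\beta,B$.*

*Proof.* We condition on fold 4 and assume $\mathcal E$, except when treating $\widehat V_k$ at the end.

**(a) Interpolation errors.** Condition on the existence of the interpolation subjects of a cube $G$. Then $\tilde\pi$ and $\tilde\mu$ are bounded by $c$ on $G$. They are independent of each other and of fold 1. Let $r_\pi=\pi-\mathbb E\tilde\pi$ and $r_\mu=\mu_0-\mathbb E\tilde\mu$.

Given the interpolation locations, the mean of $\tilde\pi$ is the interpolant of $\pi$. Interpolation reproduces the Taylor polynomial of degree $\lceil\beta\rceil-1$. The Taylor remainder is at most $cH^\beta$ on $G$, and its increments are at most $cH^\beta(\|x-x'\|_\infty/H)^{\beta\wedge1}$. Its interpolant is bounded by $cH^\beta$ and has Lipschitz constant $cH^{\beta-1}$. Therefore
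$$|r_\pi|\le cH^\beta,\qquad|r_\pi(x)-r_\pi(x')|\le cH^\beta\big(\|x-x'\|_\infty/H\big)^{\beta\wedge1}.\tag{7}$$
The same holds for $r_\mu$ with $\alpha$. For large $n$, $|r_\pi|\le\delta$.

**(b) The mean of one piece.** For distinct subjects at $x$ and $x'$,
$$\mathbb E[W_i^\circ Y_i^\circ]=r_\pi(x)\,(r_\mu+\pi\Delta)(x)+(\pi(1-\pi)\Delta)(x),$$
$$\mathbb E[W_{i'}^\circ Y_i^\circ]=r_\pi(x')\,(r_\mu+\pi\Delta)(x).$$
Given their number, the subjects of $A$ are independent draws conditioned on $X\in A$. Consider $U_A$ for a full piece, or $W_i^\circ Y_i^\circ$ for a short piece. By the two identities, its conditional mean does not depend on $N_A$ and equals
$$\bar U_A=B_A+\mathbb E_\theta\big[\{\pi(1-\pi)+O(\delta)\}\,\Delta\mid X\in A\big].$$
For a full piece, $B_A$ is the covariance of $r_\pi$ and $r_\mu$ on $A$. For a short piece, it is the mean of $r_\pi r_\mu$ on $A$.

Set $D_A=(\operatorname{diam}_\infty A/H)^d$ for full pieces and $D_A=1$ for short pieces. By (7),
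$$|B_A|\le cH^{\alpha+\beta}D_A^{\sigma_1}\le c_\delta\,n^{-\sigma}D_A^{\sigma_1}.$$

Let $p_A=\mathbb P_\theta(A)/|A|\in[a,b]$. For a full piece, $N_A$ is Poisson with mean $tp_A=n'\mathbb P_\theta(A)$, so
$$\frac{(l+1)!}{t^l}\,\mathbb P(N_A=l+1)=n'\,\mathbb P_\theta(A)\,p_A^l\exp(-tp_A).$$
The last factor is at least $1-b\delta$. Given $N_A=l+1$, the cube is usable with probability at least $1-2\delta$. The count outside $A$ is independent of $U_A$. Summing over $l$,
$$\mathbb E[\mathbf 1\{G\text{ usable}\}Z_A]=n'\,\mathbb P_\theta(A)\,\{w_A+O(\delta)\}\,\bar U_A,\qquad w_A=Q_m(p_A).$$
The same formula holds for a short piece with $w_A=1$.

Define $w=w_A$ on each piece $A$, and $w=1$ elsewhere. Then $|w-1|\le e$. Also $|\tilde g_k|\le g$ and $|\tilde g_k-g_k|\le2\delta g+n^{-1/2}$. Summing over pieces and using Cauchy–Schwarz,
$$\big|\mathbb E\widehat I_k-\mathbb E_\theta[w\,g_k\Delta]\big|\le c\,(\delta\|g\|+n^{-1/2})\|\Delta\|+c_\delta\,\Sigma,\tag{8}$$
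where
$$\Sigma=n^{-\sigma}\sum_\gamma\gamma\sum_{A\subset S_\gamma}|A|\,D_A^{\sigma_1}.$$

**(c) The confounding term.** We claim that $\Sigma\le c_\delta\varepsilon_t\|g\|$. If $\sigma\ge1/2$, this follows from $D_A\le1$. Suppose $\sigma<1/2$, so that $\sigma_1<1/2$.

The Hilbert curve maps an interval of length $s$ into a set of sup-norm diameter at most $4s^{1/d}$. Indeed, it maps adjacent intervals of the $2^{-jd}$-grid to adjacent cubes of side $2^{-j}$ (Sagan, 1994). The pieces of a stratum correspond to disjoint time intervals, so $\sum_AD_A\le4^d+1$ within each stratum.

The set $S_\gamma$ contains at most $(2/\delta+1)^KH^{-d}\le c_\delta n'$ strata, and $|A|\le t/n'$. Thus $\sum_{A\subset S_\gamma}|A|D_A\le c_\delta t$. Hölder's inequality gives
$$\sum_{A\subset S_\gamma}|A|\,D_A^{\sigma_1}\le c_\delta\,t^{\sigma_1}|S_\gamma|^{1-\sigma_1}.$$
By Markov's inequality, $|S_\gamma|\le\min\{1,\,4\|g\|^2/(a\gamma^2)\}$. Since $\sigma_1<1/2$, both dyadic series below are geometric:
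$$\sum_\gamma\gamma|S_\gamma|^{1-\sigma_1}\le\sum_{\gamma\le\|g\|}\gamma+c\,\|g\|^{2-2\sigma_1}\sum_{\gamma>\|g\|}\gamma^{2\sigma_1-1}\le c\,\|g\|.$$
This proves the claim.

**(d) Noise.** The contributions of different cubes to $\widehat I_k$ are independent. A usable cube has at most $N_0$ nonzero terms $Z_A$, each at most $ct^{-m}$ in absolute value. Its contribution is therefore bounded by $c_\delta/(nt^m)$.

For a full piece,
$$\mathbb E[\mathbf 1\{G\text{ usable}\}Z_A^2]\le c\sum_{l=1}^mt^{-2l}\,t^{l+1}\le c\,n'|A|\,t^{-m}.$$
The final bound also holds for a short piece. By Cauchy–Schwarz over the nonzero terms of each cube, $\operatorname{Var}\widehat I_k\le c_\delta\|g\|^2/(nt^m)$. Bernstein's inequality gives, with probability at least $1-2\exp(-x)$,
$$|\widehat I_k-\mathbb E\widehat I_k|\le\delta\|g\|^2+\frac{c_\delta\,x}{nt^m}.$$
Unconditionally, the same inequality gives $|\widehat V_k-\|g_k\|^2|\le\delta\|g\|^2+c_\delta x/n$ with probability at least $1-2\exp(-x)$. No smoothness was used in this step.

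Combine these bounds with (8) and part (c). By (5) and the inequality $\varepsilon\sqrt\Lambda\le\delta\Lambda+\varepsilon^2/\delta$, centering yields
$$|\hat s_k-s_k|\le c\delta\Lambda+c_\delta\varepsilon_t^2+\frac{c^*_\delta x}{nt^m}\qquad\text{for all }k.$$
Lemma 1 now gives (6). □

### A.3. From scores to regret

Take a union bound in Lemma 2 over the $M^K$ committees, and integrate over $x$. This gives a random variable $\Omega\ge0$ with
$$\mathbb E[\Omega\mathbf 1_{\mathcal E}]\le c_\delta\Big(\varepsilon_t^2+\frac{L}{nt^m}\Big)\tag{9}$$
such that, on $\mathcal E$, (6) holds for every committee with its last two terms replaced by $-\Omega$.

Let $\ell^*=\min_j\ell(T_j)$, and use a best model as the challenger in (3). On $\mathcal E$,
$$\sum_I\rho(I)\big\{\phi(\lambda)\,\ell(\bar f)+(\lambda-c\delta)\Lambda\big\}\le\ell^*+\Omega,\tag{10}$$
where $\bar f$ and $\Lambda$ refer to the committee formed by $I$ and the challenger.

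**Selection.** Take $\lambda=1-e$, so that $\phi(\lambda)=0$. A random entry of $I$ has mean loss at most $K\Lambda/(K-1)$. By (10), the mean loss of the output is at most
$$\frac{K}{K-1}\cdot\frac{\ell^*+\Omega}{1-e-c\delta}.$$
If $C>1/(1-e)$, choosing $K$ large and then $\delta$ small makes this at most $C(\ell^*+\Omega)$.

**Ensembling.** The average of the entries of $I$ is $(K\bar f-f_K)/(K-1)$. By Cauchy–Schwarz, its loss is at most
$$\frac{K+1}{(K-1)^2}\big(K\,\ell(\bar f)+\ell^*\big).$$
If $C>1/(1-e^2)$, choose $\lambda$ so small that $\phi(\lambda)>1/C$. Then choose $K$ large, and finally $\delta\le\lambda/c$. By (10), the mean loss is again at most $C(\ell^*+\Omega)$.

The complement of $\mathcal E$ contributes $O(1/n)$. The right side of (9) has order
$$\frac1n+n^{-2\sigma}\big(t^{2\sigma_1}+\bar L\,t^{-m}\big),$$
and the stated choice of $t$ gives the achievability bound. □

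## Appendix B. Proof of Theorem 3

**Feasibility.** Let $t_k$ attain the maximum in (4), and let $t^\circ=\min_kt_k$. Taking $t'=t^\circ$ in each minimum gives
$$\sum_k\tilde s_k\le\sum_k\hat s_k(t^\circ)+K\omega_{t^\circ}-K\sum_k\omega_{t_k}\le0 .$$
Permuting a committee still permutes its scores. The argument of Section 3.2 therefore applies.

**Regret.** Apply Lemma 2 with $x=(K+2)\log(Mn)$. With probability $1-O(1/n)$, (6) holds for every committee and every grid point, and its last term is $-\omega_t$.

Let $t^*$ be a grid point within a factor of two of the resolution in Theorem 2, computed with $\log(Mn)$ in place of $L$. Take $t=t^*$ in (4). Since $\varepsilon_{t'}\le\varepsilon_{t^*}$ for $t'\le t^*$,
$$\tilde s_k\ge\phi(\lambda)\ell(\bar f)+(\lambda-c\delta)\Lambda-\ell(f_k)-c_\delta\varepsilon_{t^*}^2-K\omega_{t^*}.$$
Section A.3 now applies with $\Omega=c_\delta\varepsilon_{t^*}^2+K\omega_{t^*}$. The choices of $K,\lambda,\delta$ made there do not depend on $\alpha$ or $\beta$. □

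## Appendix C. Proof of Impossibility

Let $L'=\lfloor\log_2M\rfloor\asymp L$. The libraries below have $2^{L'}$ members and are padded with repetitions.

### C.1. The supervised term

Take $\eta\equiv1$, $\pi\equiv1/2$, $\mu_0\equiv0$ and $Y\in\{-1,1\}$. Split $[0,1]^d$ into $L'$ blocks of equal volume. Let the library consist of all functions equal to $\varepsilon$ or $-\varepsilon$ on each block, and let $T$ range over the library. The best loss is then zero.

Flipping one sign changes the law of the sample by $O(n\varepsilon^2/L')$ in Kullback–Leibler divergence. Take $\varepsilon^2$ to be a small multiple of $L/n$. Assouad's lemma gives $\mathcal R(C)\gtrsim L/n$ for every $C$.

This proves the bound when $\bar L\ge1$. From now on, assume $\bar L<1$.

### C.2. Coupling the effect with the density

Choose $a<a'<1<b'<b$, and let $e$ denote $e_{m-1}$ computed for $[a',b']$. Since $C<C_{m-1}$, continuity lets us make this choice so that
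$$C(1-e)<1\ \text{ for selection},\qquad C(1-e^2)<1\ \text{ for ensembling}.\tag{11}$$

**Lemma 3.** *There is a law $\nu_+$ for a pair $(p,z)\in[a',b']\times\{-1,1\}$ such that*
$$\mathbb E[pz]=e\,\mathbb E[p],\qquad\mathbb E[p^kz]=0\quad(2\le k\le m).$$

*Proof.* If $m=1$, then $e=1$, and we take $p=z=1$. Otherwise let
$$P(p)=\mathrm{Ch}_{m-1}\Big(\frac{a'+b'-2p}{b'-a'}\Big).$$
There are points $a'=p_0<\dots<p_{m-1}=b'$ with $P(p_i)=(-1)^i$. Let $\lambda_i=\prod_{j\ne i}p_j/(p_j-p_i)$ be the Lagrange weights for evaluation at zero. The sign of $\lambda_i$ is $(-1)^i$, so
$$\sum_i|\lambda_i|=\sum_i\lambda_iP(p_i)=P(0)=1/e.$$
Give $(p_i,(-1)^i)$ probability proportional to $|\lambda_i|/p_i$. Up to a common normalizing factor, $\mathbb E[p]=1/e$ and $\mathbb E[p^kz]=\sum_i\lambda_ip_i^{k-1}$. The last sum is one for $k=1$ and zero for $2\le k\le m$. □

Let $\nu_-$ be the law of $(p,-z)$, and write $\bar p=\mathbb E[p]$.

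### C.3. The prior and the library

Fix $\vartheta\in(0,1)$ so small that $p_{\rm out}=(1-\vartheta^d\bar p)/(1-\vartheta^d)$ lies in $[a',b']$. Divide $[0,\vartheta]^d$ into $J$ cubic cells of side $h$. Choose $h$ so that $t:=2nh^d$ lies within a factor $2^d$ below $c_2\bar L^{1/(2\sigma+m)}$. The small constant $c_2$ is fixed last.

For small $c_2$, we have $tb\le1$ and $J=2n\vartheta^d/t\ge2n\ge L'$. Group the cells into $L'$ blocks of at most $2J/L'$ cells each.

Fix a nonzero smooth function $\psi_0$ with values in $[0,1]$ and compact support in $(0,1)^d$. Let $\psi$ equal a rescaled copy of $\psi_0$ on each cell, and zero elsewhere. Put
$$\varepsilon_\pi=c_1h^\beta,\qquad\varepsilon_\mu=c_1h^\alpha,\qquad\varepsilon=4\varepsilon_\pi\varepsilon_\mu .$$

Draw an independent uniform sign $s$ for each block. Then, independently for each cell, draw $(p,z)\sim\nu_s$ and an independent uniform sign $\xi$. On that cell, let $Y\in\{-1,1\}$ and
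$$\eta^\circ=p,\qquad\pi=\tfrac12+\varepsilon_\pi\xi\psi,\qquad T=\varepsilon z\psi^2,\qquad\mu_w=-\varepsilon_\mu z\xi\psi+(w-\tfrac12)T.$$
Outside the cells, take $\eta^\circ=p_{\rm out}$, $\pi=1/2$ and $\mu_0=\mu_1=0$.

For small $c_1$, the Hölder and overlap conditions hold, and $2\varepsilon_\pi+\varepsilon_\mu\le1/2$. The function $\mu_1$ is also $\alpha$-Hölder, so this bound persists when both outcome surfaces are assumed smooth.

The library consists of the functions $f_s=\varkappa\,\varepsilon s\psi^2$, one for each vector of block signs. We take $\varkappa=1$ for selection and $\varkappa=e$ for ensembling.

For now, let the data be a Poisson process with feature intensity $2n\eta^\circ$, and use the loss $\ell^\circ(f)=\int(f-T)^2\eta^\circ$. Section C.6 removes both modifications.

### C.4. The block signs are hidden

**Lemma 4.** *Let $P_\pm$ be the law of the data in one cell when its block has sign $\pm$. Then $\chi^2(P_+,P_-)\le c\,\varepsilon^2t^{m+1}$, where $c$ depends only on $a,b,m$.*

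*Proof.* Given $(z,\xi)$ and $X$, the density of $(W,Y)$ relative to the uniform law is
$$\big(1+2\varepsilon_\pi\xi\psi(2W-1)\big)(1+Y\mu_W)=1+\xi(F-zF'),$$
where
$$F=2\varepsilon_\pi\psi\,(2W-1),\qquad F'=\varepsilon_\mu\psi\,(1-4\varepsilon_\pi^2\psi^2)\,Y.$$
Given $z$, the joint density of $N$ subjects in the cell is therefore
$$R_z=\mathbb E_\xi\prod_{i=1}^N\big(1+\xi(F_i-zF_i')\big)\ \ge\ 2^{-N}.$$

Expand the product. A term survives the average over $\xi$ only if it has an even number of factors $F_i$ and $F_i'$ in total. It depends on $z$ only if it has an odd number of factors $F'_i$. A term with both properties contains at least one factor of each type. Hence $R_+=R_-$ for $N\le1$, and in general $|R_+-R_-|\le3^N\varepsilon$.

On configurations of $N$ subjects, the densities of $P_+$ and $P_-$ differ by
$$\frac1{N!}\,\mathbb E_{\nu_+}\big[z\,(tp)^N\exp(-tp)\big]\,(R_+-R_-).$$
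For $N\ge2$, the expectation is at most $(tb)^{N\vee(m+1)}$ in absolute value. This is immediate for $N>m$. For $2\le N\le m$, expand the exponential to degree $m-N$. The polynomial part vanishes by Lemma 3, and the remainder is at most $(tb)^{m+1}$.

The density of $P_-$ is at least $\exp(-1)\,(ta/2)^N/N!$. Consequently,
$$\chi^2(P_+,P_-)\le3\varepsilon^2\sum_{N\ge2}\frac{(18b/a)^N}{N!}\,(tb)^{2(N\vee(m+1))-N}.$$
Every exponent of $tb$ is at least $m+1$, and $tb\le1$. □

Given the block signs, the cells are independent. The Kullback–Leibler divergence is additive and at most $\chi^2$. Flipping one block sign therefore changes the law of the data by a divergence of order at most
$$\frac{J}{L'}\,\varepsilon^2t^{m+1}\asymp\frac{t^{2\sigma+m}}{\bar L}\le c_2^{2\sigma+m}.$$
By Pinsker's inequality, the total variation distance is at most a number $\zeta$ that tends to zero with $c_2$.

### C.5. The Bayes regret

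Let $\Gamma=\bar p\,\varepsilon^2\vartheta^d\int\psi_0^4$. By Lemma 3, the library member with the true block signs has
$$\mathbb E\,\ell^\circ(f_s)=\Gamma(1+\varkappa^2-2\varkappa e)=\begin{cases}2\Gamma(1-e)&\text{for selection},\\ \Gamma(1-e^2)&\text{for ensembling.}\end{cases}\tag{12}$$

Now consider any rule $\widehat T$. We may assume $|\widehat T|\le\varepsilon$, because clipping only reduces the loss.

Fix a cell. It is empty except with probability at most $tb$. Given its block sign, its pair $(p,z)$ is independent of the data outside the cell. The law of those data depends on that sign by at most $\zeta$ in total variation. So the joint law of $(p,z)$ and the data is within $tb+\zeta$ of a product law in which $(p,z)\sim\frac12(\nu_++\nu_-)$.

Under that product law, $\mathbb E[pz]=0$. For $x$ in the cell, we then have
$$\mathbb E\big[p\,(\widehat T(x)-\varepsilon z\psi^2(x))^2\big]=\bar p\,\big(\mathbb E\,\widehat T(x)^2+\varepsilon^2\psi^4(x)\big).$$
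The right side is always at least $\bar p\,\varepsilon^2\psi^4(x)$. For a selection rule, $\widehat T^2=\varepsilon^2\psi^4$, and it is exactly twice that.

The integrand lies in $[0,4b\varepsilon^2]$. Returning to the true law and integrating over $x$,
$$\mathbb E\,\ell^\circ(\widehat T)\ge-4b\varepsilon^2(tb+\zeta)+\begin{cases}2\Gamma&\text{for selection},\\ \Gamma&\text{for ensembling.}\end{cases}$$
By (11) and (12), we can fix $c_2$ so small that
$$\mathbb E\big[\ell^\circ(\widehat T)-C\,\ell^\circ(f_s)\big]\gtrsim\varepsilon^2\asymp n^{-2\sigma}\bar L^{\frac{2\sigma}{2\sigma+m}}.\tag{13}$$

### C.6. Returning to a sample of size $n$

The total mass $V=\int\eta^\circ$ has mean one. The $J\ge2n$ values $p$ are independent and bounded, since their common law does not depend on the signs. By Hoeffding's inequality, except with probability exponentially small in $n$,
$$\tfrac34\le V\le2\qquad\text{and}\qquad a\le\eta^\circ/V\le b.$$
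On this event, the distribution with feature density $\eta^\circ/V$ belongs to $\Theta$, and its loss is $\ell^\circ/V$. The Poisson process then has at least $n$ points, again except with exponentially small probability.

Take any rule for $n$ subjects, with worst-case regret $R$ on our library. Apply it to $n$ randomly chosen points of the process, and return a fixed library member if there are fewer. Since $\min_j\ell(T_j)\le\ell(f_s)$, the left side of (13) is at most $2\max\{R,0\}$ plus an exponentially small term.

The right side of (13) is at least a constant multiple of $L/n$, because $\bar L<1$. The exponentially small term is therefore negligible, and
$$R\gtrsim n^{-2\sigma}\bar L^{\frac{2\sigma}{2\sigma+m}}.$$
Together with Section C.1, this proves the impossibility bound, and hence Theorems 1 and 2. □
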